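# Nonparametric regression with dependent censored data without truncation: normal and stable limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary α-mixing sample in which the response $Y$ is right censored, the censoring being allowed to depend on a covariate $X$. The local linear estimator of $m(x)=E(\phi(Y)|X=x)$ based on synthetic responses is known to be asymptotically normal when $\phi$ is bounded and vanishes beyond a fixed point inside the support. We remove this truncation. We assume tail-weighted forms of the usual smoothness and joint density conditions, bandwidths that are not too large, and a mixing condition that holds if $\alpha(k)=O(k^{-\nu})$ and the regression bandwidth $h$ satisfies $nh^{\nu+1}\to0$. The estimator is then asymptotically normal under a square integrability condition. For the conditional mean, with the usual transformations and sufficient follow-up, this condition is just finiteness of the variance of the inverse-weighted response. The rate $n^{-2/5}$ is attained for $\nu>4$, and the result fails for every $\nu<4$. Under a first moment condition only, and if the censoring distribution is estimated with a bandwidth of larger order than $h$, the estimator has the same limit laws as an average of independent responses transformed with the true censoring distribution. For inverse weighting with regularly varying tails, this yields stable limits.

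KEY WORDS: Beran estimator, censoring, heavy tails, Kaplan-Meier integral, local linear smoothing, stable law, strong mixing.

## 1 Introduction

The effect of a covariate $X$ on a duration $Y$ is commonly summarized by
$$m(x)=E(\phi(Y)|X=x),$$
and the most natural choice is $\phi(y)=y$. Durations are often serially dependent. They are also often censored, so that one only sees $Z=\min(Y,C)$ and $\delta=I(Y\le C)$.

A standard remedy for censoring is to replace $(Z,\delta)$ by a synthetic response with the correct conditional mean. This was done by Koul et al. (1981) and Leurgans (1987) in linear models, and by Fan and Gijbels (1994) for local linear (LL) smoothing. El Ghouch and Van Keilegom (2006), hereafter EV, treated α-mixing data with covariate-dependent censoring. They estimate the censoring distribution by the method of Beran (1981) with a bandwidth $h_0$, and smooth the synthetic responses with a bandwidth $h_1$. Their main result, Theorem 4.1, gives asymptotic normality up to an unspecified term $O_p(h_0^2)$ when $\alpha(k)=O(k^{-\nu})$, $\nu>3.5$. It requires $\phi$ to be bounded and to vanish beyond a fixed point strictly inside the support of $Z$. The conditional mean itself is therefore excluded. It also requires $h_0$ to be of order at least $(\log n/n)^{1/5}$, so it does not yield the rate $n^{-2/5}$.

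The later work known to us also stays away from the region where the censoring weights explode. For mixing data with censoring independent of the covariate, see Guessoum and Ould Saïd (2012) on regression and Xiong and Ou (2019) on conditional densities. For independent data, Sandqvist (2024) obtains oracle results for doubly robust synthetic responses, assuming a finite horizon and a probability of complete observation bounded away from zero. Limit theorems on the whole line are known for the Kaplan-Meier estimator and its integrals with independent data and no covariate (Gill, 1983; Stute, 1995; Akritas, 2000). Their martingale and U-statistic arguments rely on independence.

In this paper we study the estimator of EV with no truncation. Under Assumption (A) of Section 2 we prove the following.

- It is asymptotically normal at the rate $\sqrt{nh_1}$ under a square integrability condition (Theorem 4.1). In the monotone case of Remark 2.1 this condition is $\int\phi^2(1-G_x)^{-1}dF_x<\infty$, where $F_x$ and $G_x$ are the conditional distribution functions of $Y$ and $C$. This is the condition of Akritas (2000). The centring is non-random, and $h_0=h_1$ is allowed.
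- If $h_1/h_0\to0$, a first moment condition is enough for both the dependence and the estimation of $G_x$ to be asymptotically negligible, apart from a non-random bias (Theorem 4.2). With regularly varying tails and infinite variance, inverse weighting leads to a stable limit or to a normal limit at a slower rate (Corollary 4.1). We have not seen the stable limit stated even for independent data.
- For $h_1=n^{-1/5}$ our mixing condition holds when $\nu>4$, and Theorem 4.1 is false for every $\nu<4$ (Proposition 5.1). In the truncated case $\nu>2$ suffices (Remark 4.1).

The proofs cut the time axis into intervals on which the probability of being at risk is halved. On each interval the quadratic terms are bounded by a power of the expected number at risk, and these bounds can be summed up to the largest observations. The Appendix contains the two results on mixing sums that this requires.

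## 2 Transformation of the data

Let $W_i=(X_i,Z_i,\delta_i)$, $i\in\mathbb Z$, be strictly stationary with strong mixing coefficients $\alpha(k)$. We observe $W_1,\dots,W_n$. The variables $Y$ and $C$ are nonnegative and independent given $X=u$, with continuous distribution functions $F_u$ and $G_u$. Put $\bar F_u=1-F_u$ and $\bar G_u=1-G_u$. Let $P_u$ be the law of $O=(Z,\delta)$ given $X=u$, write $P_ug=\int g\,dP_u$, and put
$$\bar H_u^d(t)=P_u(Z>t,\delta=d),\qquad \bar H_u=\bar H_u^0+\bar H_u^1=\bar F_u\bar G_u .$$
The point $x$ is fixed, and the subscript is dropped when $u=x$. Let
$$\Lambda=-\log\bar G,\qquad M(t)=(1-\delta)I(Z\le t)-\Lambda(t\wedge Z),\qquad \mathcal T=\sup\{t:\bar H(t)>0\}.$$
Nothing beyond $\mathcal T$ is identified, so we take $m(x)=\int_0^{\mathcal T}\phi\,dF$. This equals $E(\phi(Y)|X=x)$ when $F(\mathcal T)=1$, in particular when $\mathcal T=\infty$.

Let $\theta\in\mathbb R$, and let $\phi\not\equiv0$ and $\eta$ be right-continuous functions of bounded variation on compact subsets of $[0,\mathcal T)$. Integrals $\int_a^b$ are over $(a,b]$. The transformation of EV, whose parameter $\alpha$ is our $\theta$, is
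$$Y^*=(1-\theta)\frac{\delta\phi(Z)}{\bar G(Z)}+\theta\Big\{\phi(0)+\int_0^Z\frac{d\phi}{\bar G}\Big\}+(1-\delta)\eta(Z)-\int_0^Z\eta\,d\Lambda. \tag{2.1}$$

Let $t_j=\inf\{t\ge0:\bar H(t)\le2^{-j}\}$ and $I_j=(t_j,t_{j+1}]$ for $j\ge0$. Write $\|g\|_j$ for the supremum of $|g|$ plus the total variation of $g$ on $[t_j,t_{j+1}]$. Put
$$\gamma_j=\|\phi\|_j/\bar G(t_j)+\|\eta\|_j,\qquad \mu_j=2^{-j/2}\gamma_j .$$
Truncation is replaced by one of the following conditions. The second implies the first.

**Assumption (H).**

(H1) $\sum_j2^{-j}\gamma_j<\infty$.

(H2) $\sum_j\mu_j^2<\infty$.

We have $Y^*=\theta\phi(0)+\sum_jy^j(O)$, where
$$y^j(z,d)=I(z\in I_j)\Big\{(1-\theta)\frac{d\cdot\phi(z)}{\bar G(z)}+(1-d)\eta(z)\Big\}+\int_{I_j\cap(0,z]}\Big(\theta\frac{d\phi}{\bar G}-\eta\,d\Lambda\Big). \tag{2.2}$$
The function $y^j$ vanishes for $z\le t_j$ and is constant for $z>t_{j+1}$. Since $\Lambda$ increases by at most $\log2$ on $I_j$, the supremum and the variation in $z$ of $y^j$ are at most $c\gamma_j$. Here and below $c$ is a generic constant not depending on $j$ or $n$. Integration by parts gives
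$$\theta\phi(0)+\sum_{j<k}Py^j=\int_0^{t_k}\phi\,dF+\theta\phi(t_k)\bar F(t_k).$$
The last term is $O(2^{-k}\gamma_k)$, so $E(Y^*|X=x)=m(x)$ under (H1).

**Remark 2.1** Suppose that $\phi\ge0$ is non-decreasing, that $\eta=0$ or $\eta=\phi$, and that $F(\mathcal T)=1$. Then (H2) is equivalent to $\int\phi^2\bar G^{-1}dF<\infty$, that is, to $\delta\phi(Z)/\bar G(Z)$ having finite variance given $X=x$. Indeed, $g=\phi/\bar G$ is monotone and $\gamma_j\asymp g(t_{j+1})$, so (H2) means $Pg^2(Z)<\infty$. Now
$$Pg^2(Z)=\int\phi^2\bar G^{-1}dF+\int\phi^2\bar F\,d(1/\bar G).$$
The second integral is at most the first, because $\phi^2(t)\bar F(t)\le\int_t^{\mathcal T}\phi^2dF$.

Write $h=h_1$, $N=nh$ and $\rho_n=h_1/h_0$. In the next conditions, $u$ and $v$ range over a neighbourhood of $x$.

**Assumption (A).**

(A1) $X$ has a density $f$, continuously differentiable near $x$, and $f(x)>0$.

(A2) For every $k\ne0$, $(X_0,X_k)$ has a density $f_k$ such that, for all $t\ge0$ and with $c$ not depending on $k$,
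$$f_k(u,v)\Pr(Z_0>t\,|\,X_0=u,X_k=v)\le c\bar H_u(t).$$

(A3) The functions $u\mapsto\bar H_u^d(t)$ have absolutely continuous derivatives. For some $\kappa\in(0,1/4)$, all $t\ge0$ and $d=0,1$,
$$|\partial_u^l\bar H_u^d(t)|\le c\bar H_u(t)^{1-l\kappa},\qquad l=1,2\quad(\text{a.e. in }u\text{ for }l=2).$$

(A4) $h_1\le h_0$, $\rho_n\to\rho\in[0,1]$, $N\to\infty$ and $h_0N^\kappa\to0$. The kernels $K_0,K_1$ are bounded and vanish outside $[-1,1]$. We have $\int K_1=1$, $\int uK_1=0$ and $\int u^2K_1\ne0$. The kernel $K_0$ is a symmetric density; if $\rho>0$, it is bounded away from zero on compact subsets of $(-1,1)$.

(A5) There are positive integers $\ell_n$ with $\ell_nh\to0$ and $n\alpha(\ell_n)/\ell_n\to0$.

At $t=0$, (A2) is the usual bound on joint densities. That bound implies (A2) when $(Y_i,C_i)$ is a function of $X_i$ and of an error term, and the error process is independent of the covariate process. The errors may be serially dependent. The condition $h_0N^\kappa\to0$ holds whenever $Nh_0^4=O(1)$. Condition (A5) holds if $\alpha(k)=O(k^{-\nu})$ and $nh^{\nu+1}\to0$.

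Let $J=\lfloor\log_2N\rfloor$, and let $A$ be a positive integer. We let $n\to\infty$ first and then $A\to\infty$; the constants $c$ may depend on $A$. By (A3), $\bar H_u(t)^\kappa$ is Lipschitz in $u$, uniformly in $t$. Together with $h_0N^\kappa\to0$ and (A3), this gives, uniformly in $|u-x|\le h_0$ and $t\le t_{J+A}$,
$$\bar H_u(t)/\bar H(t)\to1,\qquad \bar H_u^d(t)-\bar H^d(t)=o(\bar H(t)). \tag{2.3}$$

## 3 Estimation of $G_x(t)$

Let $k_0(u)$ be the multiple of $K_0((x-u)/h_0)$ for which $Ek_0(X)=h$. Then $0\le k_0\le c\rho_n$. Define
$$\hat P_0g=N^{-1}\sum_{i=1}^nk_0(X_i)g(O_i),\qquad P_{0n}=E\hat P_0 .$$
Let $\hat R(t)=\hat P_0(Z\ge t)$ and $\hat H^0(t)=\hat P_0(Z\le t,\delta=0)$, with expectations $R_n(t)$ and $H_n^0(t)$. Beran's estimator is
$$1-\hat G(t)=\prod_{s\le t}\{1-\Delta\hat\Lambda(s)\},\qquad \hat\Lambda(t)=\int_0^t d\hat H^0/\hat R .$$
Let $\Lambda_n(t)=\int_0^tdH_n^0/R_n$, and let $M_n$ be $M$ with $\Lambda_n$ in place of $\Lambda$. The linear part of $\hat\Lambda-\Lambda_n$ is
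$$\lambda_n(t)=\hat P_0\int_0^t\frac{dM_n}{R_n}=\int_0^t\frac{d(\hat H^0-H_n^0)}{R_n}-\int_0^t\frac{\hat R-R_n}{R_n}\,d\Lambda_n .$$

Put $J'=J+A$ if $\rho=0$, and $J'=J-A$ if $\rho>0$. Also put
$$N_j=2^{-j}N,\qquad r_j=N_j^{-2/5},\qquad \varepsilon_n=(\rho_n+\ell_nh)^{1/4}.$$
A bound $O_p(\cdot)$ holds *uniformly* if a single tight sequence of random factors serves for all $j$ and $t$. Events are called *likely* if the lower limit in $n$ of their probabilities tends to one as $A\to\infty$.

**Theorem 3.1** *Assume (A). The events $\mathcal E_n=\{|\hat R-R_n|\le R_n/5\text{ on }[0,t_{J'}]\}$ are likely. On them, uniformly in $j<J'$ and $t\le t_{j+1}$, we have $\lambda_n(t)=O_p(\varepsilon_nr_j)$ and*
$$|\hat\Lambda(t)-\Lambda_n(t)-\lambda_n(t)|+|\log(1-\hat G(t))+\hat\Lambda(t)|=O_p(\varepsilon_nr_j^2). \tag{3.1}$$
*Moreover, uniformly in $j<J+A$,*
$$\sup_{t\le t_{j+1}}|\Lambda_n(t)-\Lambda(t)|\le ch_0^22^{2\kappa j}=o(1). \tag{3.2}$$

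**Proof.** All the bounds grow geometrically in $j$. It is therefore enough to prove them for increments over $(t_j,t]$, $t\in I_j$.

By (2.3), $R_n\asymp2^{-j}$ on $I_j$, and $\Lambda_n$ increases there by at most $c$. Theorem 7.1(i) shows that $(\hat R-R_n)/R_n$ and the increment of $\lambda_n$ are $O_p(\varepsilon_nr_j)$. If $\rho=0$, then $\varepsilon_n\to0$ and $\Pr(\mathcal E_n)\to1$. If $\rho>0$, the random factor obtained for $A=1$ serves for all $A$, and $r_j\le2^{-2A/5}$ for $j<J'$. In both cases $\mathcal E_n$ is likely.

On $\mathcal E_n$, the jumps of $\hat\Lambda$ on $I_j$ are at most $1/3$ and their sum is at most $c$. The increment of $\hat\Lambda-\Lambda_n-\lambda_n$ equals
$$-\int_{t_j}^t\frac{\hat R-R_n}{R_n^2}\,d(\hat H^0-H_n^0)+\int_{t_j}^t\frac{(\hat R-R_n)^2}{R_n^2}\,d\hat\Lambda .$$
These terms are $O_p(\varepsilon_nr_j^2)$ by Theorem 7.1(ii) and (i), respectively. The increment of $\log(1-\hat G)+\hat\Lambda$ is bounded by $\sum_{s\in I_j}\Delta\hat\Lambda(s)^2$, which has the same order by Theorem 7.1(iii). This proves (3.1).

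Taylor's formula, (A1), (A3), (2.3) and the symmetry of $K_0$ give
$$|(P_{0n}-P)(Z>t,\delta=d)|\le ch_0^22^{-j(1-2\kappa)},\qquad t\in[t_j,t_{j+1}]. \tag{3.3}$$
Let $D_n(t)=P_{0n}M(t)$. Since $PM(t)=0$, the increments of $D_n$ over $(t_j,t]$ obey the bound in (3.3). Finally $d(\Lambda_n-\Lambda)=dD_n/R_n$ and $\|1/R_n\|_j\le c2^j$, so (3.2) follows by integration by parts. □

## 4 Estimation of $m(x)$

As in EV, all responses are transformed with the estimate of $G$ at the point $x$. Let $\hat Y_i^*$ and $\hat y^j$ be obtained from (2.1) and (2.2) by replacing $\bar G(s)$ with $1-\hat G(s-)$ and $\Lambda$ with $\hat\Lambda$. We take left limits because $1-\hat G$ can vanish at the largest observation. With $U_i=(x-X_i)/h$ and $\mathbf u_i=(1,U_i)^\top$, the LL estimator is
$$\hat m(x)=(1,0)\,\hat{\mathbf S}^{-1}\frac1N\sum_{i=1}^nK_1(U_i)\mathbf u_i\hat Y_i^*,\qquad \hat{\mathbf S}=\frac1N\sum_{i=1}^nK_1(U_i)\mathbf u_i\mathbf u_i^\top .$$
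It may be given any value when it is undefined.

We have $\mathbf S=E\hat{\mathbf S}\to f(x)\,\mathrm{diag}(1,\int u^2K_1)$, and $\hat{\mathbf S}-\mathbf S=O_p(N^{-1/2})$ by Lemma 7.1. Put $k_1(X_i)=(1,0)\mathbf S^{-1}\mathbf u_iK_1(U_i)$, and define $\hat P_1$ and $P_{1n}$ like $\hat P_0$ and $P_{0n}$, with $k_1$ in place of $k_0$. Since $Ek_1(X)=h$ and $E\{k_1(X)U\}=0$, the signed measure $P_{1n}$ has mass one and also satisfies (3.3).

Let $y_n^j$ be (2.2) with $\Lambda_n$ and $e^{-\Lambda_n}$ in place of $\Lambda$ and $\bar G$. Its derivative with respect to the cumulative hazard, in a direction $\zeta$ with $\zeta(0)=0$, is
$$\dot y_n^j[\zeta](z,d)=I(z\in I_j)(1-\theta)\,d\cdot\phi(z)e^{\Lambda_n(z)}\zeta(z-)+\int_{I_j\cap(0,z]}\{\theta e^{\Lambda_n(s)}\zeta(s-)\,d\phi(s)-\eta(s)\,d\zeta(s)\}.$$
By Fubini's theorem $P_{1n}\dot y_n^j[\zeta]=\int q_n^j\,d\zeta$, where, with $R_{1n}(s)=P_{1n}(Z\ge s)$,
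$$q_n^j(s)=(1-\theta)P_{1n}\{\delta\phi(Z)e^{\Lambda_n(Z)}I(Z\in I_j,Z>s)\}+\theta\int_{I_j\cap(s,\infty)}e^{\Lambda_n}R_{1n}\,d\phi-I(s\in I_j)\eta(s)R_{1n}(s).$$
This function vanishes beyond $t_{j+1}$, and its supremum and variation are at most $c2^{-j}\gamma_j$. Put $\psi_n^j=\int q_n^jR_n^{-1}dM_n$. Let $q^j$ and $\psi^j=\int q^j\bar H^{-1}dM$ be the same quantities computed from $P$ and $\Lambda$. For fixed $j$, (3.2), (3.3) and integration by parts show that $y_n^j,q_n^j,\psi_n^j$ converge uniformly to $y^j,q^j,\psi^j$.

The non-random bias of the estimator is
$$b_n=\sum_{j<J}b_{nj},\qquad b_{nj}=P_{1n}y_n^j-Py^j .$$
We write $\dot Pg$ and $\ddot Pg$ for the first two derivatives of $P_ug$ at $u=x$.

**Lemma 4.1** *Under (A), $|b_{nj}|\le ch_0^22^{-j(1-2\kappa)}\gamma_j$ for $j<J+A$. Hence $b_n=O(h_0^2)$ if $\sum_j2^{-j(1-2\kappa)}\gamma_j<\infty$, which holds under (H2). If in addition $\partial_u^2\bar H_u^d(t)$ is continuous in $(u,t)$, then*
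$$b_n=\frac{h_1^2}2\int u^2K_1\sum_j\ddot Py^j+h_0^2\int u^2K_0\sum_j\Big\{\frac12\ddot P\psi^j+\frac{f'(x)}{f(x)}\dot P\psi^j\Big\}+o(h_0^2).$$

**Proof.** Write $b_{nj}=(P_{1n}-P)y^j+P_{1n}(y_n^j-y^j)$. The bound follows from (3.3) for the first term and from (3.2) for the second. By (A3) and integration by parts, the $j$th terms of the two series are also $O(2^{-j(1-2\kappa)}\gamma_j)$. By dominated convergence it thus suffices to expand $b_{nj}$ for fixed $j$.

The first term is expanded by Taylor's formula. The second equals $\int(q_n^j/R_n)\,dD_n+O(h_0^4)$. On $[0,t_{j+1}]$, the functions $\tilde D_n=D_n/h_0^2$ converge uniformly, while $g_n=q_n^j/R_n-q^j/\bar H$ tends to zero uniformly with bounded variation. For any $n'$,
$$\Big|\int g_n\,d\tilde D_n\Big|\le c\sup|\tilde D_n-\tilde D_{n'}|+\sup|g_n|\int|d\tilde D_{n'}| .$$
Letting $n\to\infty$ and then $n'\to\infty$ shows that the left side tends to zero. So the second term is $P_{0n}\psi^j+o(h_0^2)$. Since $P\psi^j=0$, Taylor's formula completes the proof. □

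The linear term of the estimator is built from the centred functions
$$\xi_n^j(W)=k_1(X)\{y_n^j(O)-P_{1n}y_n^j\}+k_0(X)\psi_n^j(O),\qquad \xi_n=\sum_{j<J'}\xi_n^j .$$
Both $|y_n^j-P_{1n}y_n^j|$ and $|\psi_n^j|$ are at most $c\gamma_j\chi_j(Z)$, where $\chi_j(z)=\sum_{i\le j}2^{i-j}I(z>t_i)$ is non-decreasing. For $j\le k<J+A$ and $|u-x|\le h_0$, (2.3) gives
$$P_u\chi_j\chi_k\le c2^{-j-k}\sum_{i\le j,\,i'\le k}2^{\min(i,i')}\le c(1+k-j)2^{-k}.$$
Thus $\gamma_j\gamma_kP_u\chi_j\chi_k\le c\mu_j\mu_k(1+k-j)2^{-(k-j)/2}$. For any set $\mathcal J$ of indices below $J+A$ we obtain the Hardy type inequality
$$P_u\Big(\sum_{j\in\mathcal J}\gamma_j\chi_j\Big)^2\le c\sum_{j\in\mathcal J}\mu_j^2 . \tag{4.1}$$
For $u=x$ it holds for every set of indices.

**Lemma 4.2** *Assume (A) and (H1). Put $\tau_n=\sum_{j\ge J'}Py^j$ and*
$$\Delta_n=\sum_{j<J+A}2^{-j}\gamma_jr_j^2=N^{-1/2}\sum_{j<J+A}\mu_jN_j^{-3/10}.$$
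*Then, on likely events,*
$$\hat m(x)-m(x)-b_n=\frac1N\sum_{i=1}^n\xi_n(W_i)-\tau_n+O_p(\varepsilon_n\Delta_n)+o_p(\Delta_n+N^{-1/2}). \tag{4.2}$$

**Proof.** We work on $\mathcal E_n$. Let $\hat m'$ be the LL estimator based on the responses $\hat y=\theta\phi(0)+\sum_{j<J'}\hat y^j$.

*Step 1: the largest observations.* By (2.3), the expected number of $i$ with $|U_i|\le1$ and $Z_i>t_{J+A}$ is eventually at most $5f(x)2^{-A}$. It is likely that there is no such $i$, and we assume so. If $\rho=0$, then $\hat m(x)=\hat m'$.

Let $\rho>0$. The number of $i$ with $|X_i-x|\le h_0$ and $Z_i>t_{J'}$ has bounded expectation. The expected number of them with $1-a<|U_i|\le1$ is at most $ca$. By (A4), the maximum of $1/k_0(X_i)$ over those with $|U_i|\le1$ is therefore $O_p(1)$. For such an $i$ and $t_{J'}<s\le Z_i$, the inequality $1-\Delta\hat\Lambda(t)\ge\hat R(t+)/\hat R(t)$ gives
$$\frac{1-\hat G(t_{J'})}{1-\hat G(s-)}\le\frac{\hat R(t_{J'}+)}{\hat R(s)}\le\frac{N\hat R(t_{J'}+)}{k_0(X_i)}=O_p(1).$$
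With Theorem 3.1 this yields $\bar G(s)/\{1-\hat G(s-)\}=O_p(1)$. Beyond $t_{J'}$, $\hat\Lambda$ has $O_p(1)$ jumps, each at most one. So $\hat y^j(O_i)=O_p(\gamma_j)$ for $J-A\le j<J+A$. Each LL weight is $O_p(1/N)$, whence $\hat m(x)-\hat m'=O_p(\Delta_n)$. This is $O_p(\varepsilon_n\Delta_n)$ because $\rho>0$.

*Step 2: linearization.* By Theorem 3.1, with an integration by parts for the term in $\eta$,
$$\hat y^j=y_n^j+\dot y_n^j[\lambda_n]+O_p(\varepsilon_n\gamma_jr_j^2)I(z>t_j)$$
uniformly in $j<J'$ and $(z,d)$. By Theorem 7.1(i), $N^{-1}\sum_iI(|U_i|\le1,Z_i>t_j)=O_p(2^{-j})$ uniformly. The error terms therefore contribute $O_p(\varepsilon_n\Delta_n)$ to $\hat P_1\hat y$.

*Step 3: the cross term.* We claim that, uniformly in $j<J'$,
$$(\hat P_1-P_{1n})\dot y_n^j[\lambda_n]=O_p(\varepsilon_n2^{-j}\gamma_jr_j^2). \tag{4.3}$$
After integrating $\eta\,d\lambda_n$ by parts, $\dot y_n^j[\lambda_n]$ consists of terms of two kinds.

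A term of the first kind is $\lambda_n(s)$ or $\lambda_n(s-)$, times the indicator that $z$ lies in a half-line starting at $s$, integrated over $s\in[t_j,t_{j+1}]$ against a non-random measure of variation at most $c\gamma_j$. It satisfies (4.3) by Theorems 3.1 and 7.1(i).

A term of the second kind is $I(z\in I_j)p(z,d)\lambda_n(z)$, or the same with $\lambda_n(z-)$, where $p$ is non-random and $|p|\le c\gamma_j$. The contribution of $\lambda_n(t_j)$ is again a product of two linear terms. The difference $\lambda_n(z)-\lambda_n(t_j)$ is the integral in $(z',d')$, with respect to $\hat P_0-P_{0n}$, of
$$I(t_j<z'\le z)\Big\{\frac{1-d'}{R_n(z')}-\int_{t_j}^{z'}\frac{d\Lambda_n}{R_n}\Big\}-\{I(z'>t_j)-I(t_j<z'\le z)\}\int_{t_j}^z\frac{d\Lambda_n}{R_n}.$$
The functions multiplying the indicators depend on one observation only and are bounded by $c2^j$. Theorem 7.1(i) and (ii) now give (4.3).

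Let $m_n=\theta\phi(0)+\sum_{j<J'}P_{1n}y_n^j$. Since $P_{1n}\dot y_n^j[\lambda_n]=\hat P_0\psi_n^j$, Steps 2 and 3 show that
$$\hat P_1(\hat y-m_n)=N^{-1}\sum_i\xi_n(W_i)+O_p(\varepsilon_n\Delta_n).$$

*Step 4: the random weights.* We have $\hat m'-m_n=(1,0)\hat{\mathbf S}^{-1}\hat{\mathbf t}$, where $\hat{\mathbf t}=N^{-1}\sum_iK_1(U_i)\mathbf u_i\{\hat y(O_i)-m_n\}$. The contribution of $\hat y^j$ to $\hat{\mathbf t}$ is uniformly $O_p(2^{-j}\gamma_j)$. For fixed $j$ it converges in probability to $f(x)(Py^j,0)^\top$. By (H1) and Lemma 4.1, $m_n\to m(x)$ and $\hat{\mathbf t}=o_p(1)$. Replacing $\hat{\mathbf S}$ by $\mathbf S$ thus gives
$$\hat m'-m_n=\hat P_1(\hat y-m_n)+o_p(N^{-1/2}).$$
Finally $m_n=m(x)-\tau_n+\sum_{j<J'}b_{nj}$, and the last sum is $b_n+o(\Delta_n)$ by Lemma 4.1 and (A4). □

To state the main result, put
$$q^\circ(s)=\int_s^{\mathcal T}\phi\,dF,\qquad q=q^\circ-\theta\phi\bar F-\eta\bar H,$$
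$$\sigma_*^2=\mathrm{Var}(Y^*|X=x),\qquad \sigma_c^2=\int_0^{\mathcal T}q^2\bar H^{-1}d\Lambda .$$

**Theorem 4.1** *Assume (A) and (H2). Then $b_n=O(h_0^2)$, $\sigma_c^2\le\sigma_*^2<\infty$, and*
$$\sqrt{nh_1}\,\{\hat m(x)-m(x)-b_n\}\xrightarrow{d}\mathcal N(0,v),$$
*where*
$$v=\frac1{f(x)}\Big[(\sigma_*^2-\sigma_c^2)\int K_1^2+\sigma_c^2\int\{K_1(u)-\rho K_0(\rho u)\}^2du\Big]. \tag{4.4}$$

**Proof.** Since $\mu_j\to0$, both $\Delta_n$ and $|\tau_n|\le c\sum_{j\ge J'}2^{-j/2}\mu_j$ are $o(N^{-1/2})$. By Lemma 4.2, it remains to show that $N^{-1/2}\sum_i\xi_n(W_i)$ tends to $\mathcal N(0,v)$ for each $A$. By (4.1) and Lemma 7.1(i), we may suppose that the $W_i$ are independent.

Fix $k$. The part of the sum coming from $j\ge k$ has variance at most $c\sum_{j\ge k}\mu_j^2$, by (4.1). The function $\sum_{j<k}\xi_n^j$ is bounded, so Lindeberg's theorem applies to it. Its limiting variance follows from the uniform convergence of $y_n^j$ and $\psi_n^j$, and from $P_ug\to Pg$ as $u\to x$ for $g$ of bounded variation. Integration by parts gives $\sum_jq^j=q$. By (4.1), $\sum_jy^j$ and $\sum_j\psi^j$ converge in $L^2(P)$, the latter to $\psi=\int q\bar H^{-1}dM$, and $P\psi^2=\sigma_c^2$. Letting $k\to\infty$, we obtain a normal limit with variance
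$$\frac1{f(x)}\Big[\sigma_*^2\int K_1^2+2\rho\,P(Y^*\psi)\int K_1(u)K_0(\rho u)\,du+\rho\,\sigma_c^2\int K_0^2\Big].$$

Another integration by parts gives
$$Y^*+\psi=\frac{\delta\phi(Z)}{\bar G(Z)}+\int q^\circ\bar H^{-1}dM. \tag{4.5}$$
Let $g$ be bounded and vanish beyond some $t_k$. The covariances of $\int g\,dM$ with the two terms on the right are $-\int gq^\circ d\Lambda$ and $\int gq^\circ d\Lambda$. So $Y^*+\psi$ is orthogonal to every $\psi^j$, and hence to $\psi$. It follows that $P(Y^*\psi)=-\sigma_c^2$ and that $Y^*+\psi$ has variance $\sigma_*^2-\sigma_c^2$. This gives (4.4). □

**Remark 4.1 (the truncated case)** Suppose that $\phi$ and $\eta$ vanish beyond some $\tau<\mathcal T$. Stop the sequence $t_j$ at $\tau$. There are then finitely many intervals, Step 1 is not needed, and all envelopes in Lemma 7.1 can be taken constant. The proofs use (A2) only at $t=0$ and (A3) only on $[0,\tau]$, and $h_0\to0$ replaces $h_0N^\kappa\to0$. By Remark 7.1, (A5) can be replaced by $\alpha(k)=o(k^{-2})$. The left limits in $\hat G$ may also be dropped, since Theorem 7.1 covers both weak and strict inequalities and bounds the squared jumps.

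With $\rho=0$ we thus recover Theorem 4.1 of EV at interior points, for $\nu>2$ and without their lower bounds on the bandwidths. The one additional requirement is that we bound the joint densities at all lags, whereas EV do so only at large lags. Some condition at short lags is needed, since repeating observations changes the variance.

We now drop (H2). The scale of the error becomes
$$a_n=\Big(N^{-1}\sum_{j<J}\mu_j^2\Big)^{1/2}+\sum_{j\ge J}2^{-j}\gamma_j ,$$
which tends to zero under (H1) and is of order at least $N^{-1/2}$. Let $U_i'$ be uniform on $[-1,1]$ and let $O_i'$ have law $P$, all independent. Let $Y_i'$ be the transformation (2.1) of $O_i'$, computed with the true $G$. With $N'=Nf(x)$, put
$$T_n=\frac1{N'}\sum_{i\le2N'}K_1(U_i')\{Y_i'-m(x)\}.$$

**Theorem 4.2** *Assume (A) and (H1). Then $b_n\to0$ and $\hat m(x)-m(x)-b_n=O_p(a_n)$. If $h_1/h_0\to0$, then also $T_n=O_p(a_n)$ and, for every real $t$,*
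$$E\exp\big[it\{\hat m(x)-m(x)-b_n\}/a_n\big]-E\exp(itT_n/a_n)\to0 .$$
*In that case the two normalized sequences have the same limit laws along every subsequence.*

**Proof.** Lemma 4.1 and (A4) give $b_n\to0$. For fixed $A$ we have $\sum_{j<J+A}\mu_j^2\le cNa_n^2$ and $\Delta_n+|\tau_n|\le ca_n$. By (4.1), $\Gamma_n=\sum_{j<J'}\gamma_j\chi_j$ satisfies $P_u\Gamma_n^2\le cNa_n^2$. The rate now follows from (4.2) and Lemma 7.1(ii).

Let $\rho=0$, so that the remainder in (4.2) is $o_p(a_n)$. Put
$$\tilde y=\sum_{j<J'}(y^j-Py^j),\qquad g_n(W)=K_1(U)\tilde y(O)/(N'a_n).$$
By the second bound in Lemma 7.1(ii), the terms $k_0\psi_n^j$ together contribute $O_p(\varepsilon_n^2a_n)=o_p(a_n)$ to (4.2). By (3.2) and Lemma 4.1, the rest of $\xi_n$ differs from $K_1(U)\tilde y/f(x)$ by at most $o(1)I(|U|\le1)\Gamma_n$. Lemma 7.1(ii) therefore gives, on likely events,
$$\{\hat m(x)-m(x)-b_n\}/a_n=\sum_{i=1}^n\{g_n(W_i)-Eg_n\}-\tau_n/a_n+o_p(1).$$
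It is also likely that no $Z_i'$ with $i\le2N'$ exceeds $t_{J'}$. In that case
$$T_n/a_n=\frac1{N'a_n}\sum_{i\le2N'}K_1(U_i')\tilde y(O_i')-\tau_n/a_n+o_p(1),$$
which is tight by Chebyshev's inequality.

It remains to compare the two centred sums. By Lemma 7.1(i), we may take the $W_i$ independent. Let $\Psi(y)=e^{iy}-1-iy$. Since $nEg_n^2=O(1)$ and $n(E|g_n|)^2=O(h)$, the logarithm of the characteristic function of the first sum is
$$nE\Psi(tg_n)+o(1)=N\int_{-1}^1f(x-hu)\,P_{x-hu}\Psi\Big(\frac{tK_1(u)\tilde y}{N'a_n}\Big)du+o(1).$$
On each $I_j$, $j<J'$, and on $(t_{J'},\infty)$, the function $\Gamma_n$ is constant. The supremum and the variation of $\Psi(tK_1(u)\tilde y/(N'a_n))$ on such an interval are at most $ct^2\Gamma_n^2/(Na_n)^2$. By (2.3) and integration by parts, replacing $f(x-hu)P_{x-hu}$ by $f(x)P$ changes the expression by $o(1)P\Gamma_n^2/(Na_n^2)=o(1)$. After this replacement it is, up to $o(1)$, the logarithm of the characteristic function of the second sum. Letting $A\to\infty$ ends the proof. □

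For the transformation of Koul et al. (1981), the limits can be made explicit.

**Corollary 4.1** *Assume (A) with $h_1/h_0\to0$. Let $\theta=0$, $\eta=0$, and let $\phi\ge0$ be non-decreasing. Suppose that, as $t\uparrow\mathcal T$,*
$$\bar H^1(t)/\bar H(t)\to p>0,\qquad \phi(t)/\bar G(t)\sim\bar H(t)^{-\beta}L(1/\bar H(t)),$$
*where $L$ is slowly varying.*

*(i) If $\beta=1/2$ and $V_n=\int_0^{t_J}\phi^2\bar G^{-1}dF\to\infty$, then*
$$\sqrt{N'/V_n}\,\{\hat m(x)-m(x)-b_n\}\xrightarrow{d}\mathcal N\Big(0,\int K_1^2\Big).$$

*(ii) If $1/2<\beta<1$, then $N'^{\,1-\beta}L(N')^{-1}\{\hat m(x)-m(x)-b_n\}$ converges in distribution to the stable law of index $1/\beta$ with characteristic function*
$$\exp\Big[p\int_{-1}^1\int_0^\infty\big\{e^{itK_1(u)s^{-\beta}}-1-itK_1(u)s^{-\beta}\big\}\,ds\,du\Big].$$

**Proof.** For large $j$, $\gamma_j\asymp2^{j\beta}L(2^j)$, so (H1) holds.

In case (i), $V_n\asymp\sum_{j<J}\mu_j^2$. Slow variation gives $L^2(N)=o(V_n)$, so $a_n\asymp(V_n/N)^{1/2}$. The variable $Y'I(Z'\le t_{J+A})$ is bounded by $c\sqrt NL(N)=o(\sqrt{NV_n})$. Its variance is asymptotic to $V_n$, and its mean is $m(x)+o(a_n)$. Lindeberg's theorem, followed by $A\to\infty$, gives the stated limit for $T_n$.

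In case (ii), Karamata's theorem gives $a_n\asymp N^{\beta-1}L(N)$. Also
$$N'\Pr\{Y'>yN'^{\,\beta}L(N')\}\to py^{-1/\beta},\qquad y>0 .$$
The stated limit for $T_n$ is then the classical limit theorem for centred i.i.d. sums with regularly varying tails of index in $(1,2)$ (Feller, 1971, Section XVII.5). Theorem 4.2 transfers both limits to $\hat m(x)$. □

When (H2) fails and $\rho>0$, Theorem 4.2 bounds the error, but we do not identify a limit law.

## 5 Examples

We first consider the conditional mean, $\phi(t)=t$, with $\theta=0$ and $\eta=0$. Given $X=u$, let $Y$ and $C$ be exponential with positive, twice continuously differentiable rates $\lambda_Y(u)$ and $\lambda_C(u)$. The derivatives in (A3) are bounded by $c(1+t)^2\bar H_u(t)$, so (A3) holds for every $\kappa\in(0,1/4)$. Let $\pi=\lambda_C(x)/\{\lambda_Y(x)+\lambda_C(x)\}$ be the censoring probability at $x$. Then $\phi/\bar G$ is proportional to $\bar H^{-\pi}\log(1/\bar H)$. Under the rest of (A), with $h_1/h_0\to0$, we obtain $b_n=O(h_0^2)$ and the following limits.

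| Censoring probability | Order of $\hat m(x)-m(x)-b_n$ | Limit law |
|---|---|---|
| $\pi<1/2$ | $N^{-1/2}$ | normal |
| $\pi=1/2$ | $N^{-1/2}(\log N)^{3/2}$ | normal |
| $\pi>1/2$ | $N^{-(1-\pi)}\log N$ | stable, index $1/\pi$ |

The second example shows that the mixing condition for the untruncated problem has to be stronger than the one in Remark 4.1.

**Proposition 5.1** *Let $h_0=h_1=n^{-1/5}$ and $\nu<4$. There is a model with $\alpha(k)=O(k^{-\nu})$, satisfying (A1)–(A4) and (H2), in which $\sqrt{nh_1}\{\hat m(x)-c_n\}$ is not tight for any constants $c_n$.*

**Proof.** We may take $\nu>2$. Let $X,Y,C$ be independent and uniform on $(-1,1)$, $(0,1)$ and $(2,3)$. Take $x=0$, uniform kernels, $\theta=0$, $\eta=0$ and $\phi(t)=(1-t)^{-\beta}$ with $0<\beta<1/2$. Then $\hat Y_i^*=\phi(Y_i)$, and (A1), (A3), (A4) and (H2) hold.

For $l\ge1$ put
$$n_l=32^l,\qquad L_l=\lfloor n_l^{1/(\nu+1)}\rfloor,\qquad s_l=8^{-l}L_l\le1 .$$
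Independently for all times and all $l$, start a run of type $l$, covering $L_l$ consecutive times, with probability $1/(10n_l)$. A given time is covered by a run of type $l$ with probability at most $p_l=4^{-l}s_l/10$. A time covered by exactly one run is labelled by the type of that run. All other times have label $0$.

Given the labels, draw the pairs $(X_i,Y_i)$ independently. For label $l\ge1$, use the uniform law on $(2^{-l-1},2^{-l}]\times(1-s_l,1)$. These rectangles are disjoint, and each adds at most $p_l2^{l+1}/s_l\le1/10$ to the marginal density. We can therefore choose for label $0$ a law with bounded density that makes the marginal law uniform.

At any point, the density of $(X_0,Y_0,X_k)$ is a sum over at most four pairs of labels. A pair $(l,l)$ with $l\ge1$ contributes at most $p_l4^{l+1}/s_l\le1$. The other pairs give bounded contributions, since runs of different types are independent. So (A2) holds. Deleting the runs that cover both time $0$ and time $k$ makes the past and the future independent. Hence $\alpha(k)\le3\sum_{l:L_l>k}p_l=O(k^{-\nu})$.

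Take $n=n_l$. Consider the event that no run of type $l$ starts in $[1,n/2]$, and the event that exactly one does. Both have probability bounded away from zero, so tightness would hold conditionally on each. A sample from the second conditional law is obtained from one from the first by inserting a run at a uniform position and redrawing the observations whose label changes. By Markov's inequality, with probability at least $1/2$ this creates at least $L_l/2$ observations in the window with $\phi(Y_i)\ge s_l^{-\beta}$.

Since $\sum\alpha(k)<\infty$ and $nh^2\to\infty$, we have $\hat{\mathbf S}-\mathbf S=o_p(1)$. So, with probability tending to one, all LL weights in the window are positive and of order $1/N$ in both samples. The insertion changes $\hat{\mathbf S}$ by $O(L_l/N)$, and the responses it removes have sum $O_p(L_l)$. On the above event, $\hat m(x)$ therefore increases by at least a positive multiple of $L_ls_l^{-\beta}/N$, up to the smaller term $O_p(L_l/N)$.

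Now $L_ls_l^{-1/2}=(NL_lh)^{1/2}$, and $L_lh$ grows like a positive power of $n$ because $\nu<4$. For $\beta$ close to $1/2$, the increase is thus of larger order than $N^{-1/2}$. This contradicts tightness. □

The boundary value $\nu=4$ is not decided by these results.

## 6 Parameters selection

Under (H2), formula (4.4) shows how the tuning parameters affect the asymptotic variance. The quantity $\sigma_*^2-\sigma_c^2$ is the variance of (4.5) and does not depend on $\theta$ or $\eta$. The variable (4.5) is the doubly robust transformation of Suzukawa (2004) and Rubin and van der Laan (2007).

If $h_1/h_0\to0$, the second term in (4.4) vanishes only when $\sigma_c^2=0$, which in general requires $\eta$ to be chosen from the unknown $F$ and $G$. If $K_0=K_1$ and $h_0=h_1$, it vanishes for every $\theta$ and $\eta$. Equal bandwidths of order $n^{-1/5}$ thus give both the rate $n^{-2/5}$ and the smallest value of (4.4) for the given $K_1$, under the conditions of Theorem 4.1.

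## 7 Appendix

The two results below concern localized sums of mixing variables. They use only (A1), (A2), (A5), the bandwidth conditions and (2.3). Put
$$w_0(u)=\rho_nI(|u-x|\le h_0),\qquad w(u)=w_0(u)+I(|u-x|\le h).$$
Then $\int w=4h$, $k_0\le cw_0$ and $|k_1|\le cw$. The first result combines Bernstein's blocks with a bound on pairs, in the spirit of Davis (1983).

**Lemma 7.1** *Let $|g(W)|\le w(X)\Gamma(Z)$, where $\Gamma\ge0$ is non-decreasing and $P_u\Gamma^2\le\sigma^2$ for $|u-x|\le h_0$. Let $S=\sigma^{-1}N^{-1/2}\sum_{i=1}^n\{g(W_i)-Eg\}$, and let $S^*$ be the same sum for independent copies of $W$. With $c$ not depending on $g$, $\Gamma$ or $\sigma$:*

*(i) for every real $t$ and every integer $\ell\ge1$,*
$$|Ee^{itS}-Ee^{itS^*}|\le c\{t^2\ell h+n\alpha(\ell)/\ell\};$$

*(ii) $\Pr(|S|>y)\le c/y$ for $y>0$. If $|g|\le w_0\Gamma$, then $\Pr(|S|>y\varepsilon_n^2)\le c/y$.*

**Proof.** Let $\xi_i$ be the summands of $S$. The function $\Gamma^2$ is a mixture of indicators of half-lines, and $2\Gamma(Z_i)\Gamma(Z_k)\le\Gamma^2(Z_i)+\Gamma^2(Z_k)$. So (A2) gives
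$$E|\xi_i\xi_k|+E|\xi_i|\,E|\xi_k|\le ch^2/N=ch/n,\qquad i\ne k. \tag{7.1}$$
Split $1,\dots,n$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $B_r$ be the sum over the $r$th block and $\Pi_r=\exp\{it(B_1+\dots+B_r)\}$, with $\Pi_0=1$. Write $\mathrm{Cov}(a,b)=Eab-Ea\,Eb$. For $r\ge2$,
$$\mathrm{Cov}(e^{itB_r},\Pi_{r-1})=\mathrm{Cov}(e^{itB_r},\Pi_{r-2})+\mathrm{Cov}\big(e^{itB_r}-1,\Pi_{r-2}(e^{itB_{r-1}}-1)\big).$$
The first term is at most $16\alpha(\ell)$ in modulus, by the covariance inequality for bounded mixing variables. The second is at most $ct^2\ell^2h/n$, by (7.1).

Within a block of length $\ell'$, factor out one summand at a time. By (7.1), this changes the characteristic function of the block by at most $ct^2\ell'^2h/n$ in total. Summing all these errors proves (i).

We have $\mathrm{Var}\,S^*\le c$, and $\mathrm{Var}\,S^*\le c\rho_n$ if $|g|\le w_0\Gamma$. By the truncation inequality for characteristic functions,
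$$\Pr(|S|>a)\le2\sup_{|t|\le2/a}|1-Ee^{itS}|\le c\{(\mathrm{Var}\,S^*+\ell h)/a^2+n\alpha(\ell)/\ell\}.$$
For $y\ge1$, take $\ell=\lceil y\rceil\ell_n$, and $a=y$ or $a=y\varepsilon_n^2$. For $y<1$ there is nothing to prove. □

**Remark 7.1** If $\Gamma$ is constant, the left side of (i) is also at most $ct^2h^{-1}\sum_k\min\{h^2,\alpha(k)\}$. To see this, let $S_k=\xi_1+\dots+\xi_k$. Factoring out one summand at a time and telescoping $e^{itS_{k-1}}$, we bound the difference by
$$\sum_{r<k\le n}\big|\mathrm{Cov}\big(e^{it\xi_k}-1,\;e^{itS_{r-1}}(e^{it\xi_r}-1)\big)\big|\le ct^2N^{-1}\sum_{r<k\le n}\min\{h^2,\alpha(k-r)\}.$$
If $\alpha(k)=o(k^{-2})$, a condition going back to Robinson (1983), then $h^{-1}\sum_k\min\{h^2,\alpha(k)\}\to0$. This quantity can then replace $\ell_nh$ in $\varepsilon_n$, and (ii) follows as before.

Let $\nu_j$ be the signed measure $\nu_j(g)=N_j^{-1}\sum_{i=1}^n\{g(W_i)-Eg\}$. Points of the sample space are denoted by $\omega,\omega'$, with time coordinates $z,z'$. The next proof uses the Rademacher-Menshov decomposition. Combining it with random signs is a device used by Rio (2017, Chapter 7) for empirical distribution functions.

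**Theorem 7.1** *Let $g_j$ and $g_j'$ be non-random functions, possibly depending on $n$, with $|g_j|\le cw_0(X)I(Z>t_j)$ and $|g_j'|\le cw(X)I(Z>t_j)$. Uniformly in $j<J+A$ and $t$:*

*(i) $\nu_j(g_jI(Z\le t))=O_p(\varepsilon_nr_j)$ and $\nu_j(g_j'I(Z\le t))=O_p(r_j)$;*

*(ii) $\iint I(z\le z',z\le t)\,g_j(\omega)g_j'(\omega')\,d\nu_j(\omega)\,d\nu_j(\omega')=O_p(\varepsilon_nr_j^2)$;*

*(iii) $\sum_{s>t_j}\{N_j^{-1}\sum_iw_0(X_i)I(Z_i=s)\}^2=O_p(\varepsilon_nr_j^2)$.*

*The inequalities inside the indicators in (i) and (ii) may be taken strict.*

**Proof.** Fix $j$ and let $D=\lceil\log_2(2+N_j/\varepsilon_n^4)\rceil$. Divide $(t_j,\infty)$ into $2^D$ intervals, called leaves, of equal mass under the atomless measure $B\mapsto E\{w(X)I(Z\in B)\}$. Let $\mathcal B$ be the dyadic tree of intervals built on them. Write $1_B=I(Z\in B)$ and
$$Q(g)=\sum_{B\in\mathcal B}\nu_j(g1_B)^2 .$$
For any choice of signs, $(D+1)^{-1}\sum_B\pm g1_B$ is bounded by $|g|$. Lemma 7.1(ii) applies to it with $\Gamma(z)=I(z>t_j)$ and $\sigma^2=c2^{-j}$. For independent fair signs, the Paley-Zygmund inequality gives $|\sum_B\pm\nu_j(g1_B)|\ge Q(g)^{1/2}/2$ with conditional probability at least $3/16$. Hence
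$$\Pr\{Q(g_j)^{1/2}>y\varepsilon_n^2DN_j^{-1/2}\}+\Pr\{Q(g_j')^{1/2}>yDN_j^{-1/2}\}\le c/y .$$
The same holds with $w_0$ and $w$ in place of $g_j$ and $g_j'$.

For a leaf $B$, the total variation measure satisfies $|\nu_j|(w1_B)\le\nu_j(w1_B)+c2^{-D}$, and likewise for $w_0$. Define $\Omega,\Omega'\ge0$ by
$$\Omega^2=Q(g_j)+\sum_{\text{leaves}}|\nu_j|(w_01_B)^2,\qquad \Omega'^2=Q(g_j')+\sum_{\text{leaves}}|\nu_j|(w1_B)^2 .$$
Since $2^{-D}\le\varepsilon_n^4/N_j$, there is a variable $V_j$ with $\Pr(V_j>y)\le c/y$ such that
$$\Omega\le\varepsilon_n^2DN_j^{-1/2}V_j,\qquad \Omega'\le DN_j^{-1/2}V_j .$$

Each of $(t_j,t]$ and $(t,\infty)$ is a disjoint union of at most $D+1$ pieces. All of them belong to $\mathcal B$, except for one that is part of a leaf. By the Cauchy-Schwarz inequality, the first quantity in (i) is at most $c\sqrt D\,\Omega$.

The region in (ii) is a disjoint union of three types of sets:

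- rectangles formed by two different pieces, which contribute at most $cD\Omega\Omega'$;
- rectangles formed by two sibling intervals of $\mathcal B$, each pair occurring at most once, which contribute at most $\Omega\Omega'$;
- subsets of the squares $B\times B$ with $B$ a leaf, which contribute at most $c\Omega\Omega'$.

So the quantity in (ii) is at most $cD\Omega\Omega'$. The quantity in (iii) is at most $\Omega^2$. Strict inequalities affect only the parts inside leaves, so the same bounds apply to them.

We have $D\le c\log(2+N_j)\log(2+1/\varepsilon_n)$ and $N_j\ge2^{-A}$. With $\tilde V_j=N_j^{-1/20}V_j$, the three bounds are therefore at most $c\varepsilon_nr_j\tilde V_j$, $c\varepsilon_nr_j^2\tilde V_j^2$ and $c\varepsilon_nr_j^2\tilde V_j^2$. Moreover,
$$\Pr\Big(\max_{j<J+A}\tilde V_j>y\Big)\le\frac cy\sum_{j<J+A}N_j^{-1/20}\le\frac cy ,$$
which gives the uniformity in $j$. The second bound in (i) is obtained in the same way from $c\sqrt D\,\Omega'$, with $D=\lceil\log_2(2+N_j)\rceil$. □

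## References

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli 6*, 1109–1120.

Beran, R. (1981). *Nonparametric regression with randomly censored survival data.* Technical report, Univ. California, Berkeley.

Davis, R. A. (1983). Stable limits for partial sums of dependent random variables. *Ann. Probab. 11*, 262–269.

El Ghouch, A. and I. Van Keilegom (2006). *Nonparametric regression with dependent censored data.* Technical Report 0633, IAP Statistics Network. Published in *Scand. J. Statist. 35* (2008), 228–247. Numbering refers to the report.

Fan, J. and I. Gijbels (1994). Censored regression: local linear approximations and their applications. *J. Amer. Statist. Assoc. 89*, 560–570.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist. 11*, 49–58.

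Guessoum, Z. and E. Ould Saïd (2012). Central limit theorem for the kernel estimator of the regression function for censored time series. *J. Nonpar. Statist. 24*, 379–397.

Koul, H., V. Susarla, and J. Van Ryzin (1981). Regression analysis with randomly right-censored data. *Ann. Statist. 9*, 1276–1288.

Leurgans, S. (1987). Linear models, random censoring and synthetic data. *Biometrika 74*, 301–309.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Robinson, P. M. (1983). Nonparametric estimators for time series. *J. Time Ser. Anal. 4*, 185–207.

Rubin, D. and M. J. van der Laan (2007). A doubly robust censoring unbiased transformation. *Int. J. Biostat. 3*, Article 4.

Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909, revised 2026.

Stute, W. (1995). The central limit theorem under random censorship. *Ann. Statist. 23*, 422–439.

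Suzukawa, A. (2004). Unbiased estimation of functionals under random censorship. *J. Japan Statist. Soc. 34*, 153–172.

Xiong, X. and M. Ou (2019). Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv:1907.04956.
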